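# Utility Shocks and the Size of the Sieve in High-Dimensional Dynamic Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sieve method is useful only if a small sieve comes close to the value function. We ask which distributions of the utility shocks guarantee this as the numbers of state variables and alternatives grow. We study worst-case uniform approximation over discounted models in which a $J$-dimensional state enters utility through a bounded affine term and transitions do not raise the degree of polynomials. For any integrable shocks, the degree $n^*$ needed for a small error is bounded above and below by powers of quantiles of the number of nearly optimal alternatives. With i.i.d. shocks there is a dichotomy. If the survival function falls by at most a bounded factor over each unit interval, one degree serves all problem sizes. Otherwise, as alternatives are added, every fixed degree becomes no better than a constant. We obtain the sharp rates for logit and probit shocks, which fall on opposite sides. Finally, for a given shock distribution, the smallest linear sieve of any kind that serves the whole class has order $J^{n^*}$ terms.

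**Keywords:** Dynamic discrete choice, Sieve approximation, Curse of dimensionality, Logit, Probit.

**JEL Codes:** C25, C61, C63

## 1 Introduction

Dynamic discrete choice models with many state variables cannot be solved on a grid. Arcidiacono, Bayer, Bugni, and James (2012), henceforth ABBJ, propose sieve value function iteration (SVFI), which selects the member of a simple function space that comes closest to solving the Bellman equation. They bound its error in terms of the distance from the value function to the sieve, and they take the decay of this distance as an assumption.

Their leading example is a firm that owns $J$ buses and may replace one engine per period. Each additional bus adds both a state variable and an alternative. ABBJ give the alternatives type-I extreme value shocks, which yields a closed form for the expected maximum, and they find that low-order polynomials fit well with ten buses. Nothing in their theory refers to the shock distribution, so this choice appears to be a convenience.

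This paper asks whether it is more than that: *for which shocks can one sieve order serve problems of every size?* We consider models in which the high-dimensional state enters utility through an affine term with present value at most $K$, and in which conditional expectations of polynomials are polynomials of no higher degree. The second property is the one that ABBJ exploit in their computations. Errors are measured in the sup-norm and in the worst case over this class. We establish four results.

1. *Characterization:* for any joint distribution of integrable shocks, the required degree is governed by the number of alternatives that come close to being chosen. It is bounded over a family of distributions, at every tolerance, if and only if this number is tight.

2. *Dichotomy:* with i.i.d. shocks, a tail condition separates two extremes. Under the condition, the error vanishes with the degree uniformly in the size of the problem. Without it, the error of every fixed degree tends to $K$, the error of a constant.

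3. *Sharp rates:* with logit shocks, the worst error of degree $n$ is $\tanh(K/2)^n$ up to a factor of order $n$. With probit shocks and $A\to\infty$ alternatives, an error of $\eta<K$ requires degree $\exp\{(K-\eta+o(1))\sqrt{2\log A}\}$.

4. *Optimality of polynomials:* if the required degree is $n^*$, then every linear sieve that serves the whole class needs order $J^{n^*}$ terms. Hence, with i.i.d. shocks and up to $J$ alternatives, a linear sieve of polynomial size achieves a given error below $K$ if and only if the tail condition holds.

A dichotomy under the same tail condition holds in the bus fleet itself when the operating cost per bus is held fixed.

Several literatures address the curse of dimensionality in these models. Chow and Tsitsiklis (1989) prove exponential lower bounds under Lipschitz assumptions. Rust (1997) avoids them by randomization, under conditions that Bray (2022) shows to be very restrictive. The closest analysis of sieves is Kristensen, Mogensen, Moon, and Schjerning (2021), whose rates for polynomial approximation deteriorate with the dimension. For a fixed set of actions, Jentzen, Kleinberg, and Kruse (2025) construct neural networks of polynomial size with small $L^2$ error. A separate line of work computes the value at a single state by simulation (Kearns, Mansour, and Ng 2002; Grill et al. 2019; Belomestny 2026), and Grill, Valko, and Munos (2016) relate the cost of doing so to a count of near-optimal paths. In contrast, we approximate the entire function uniformly from a fixed linear space, let the number of alternatives grow, and give conditions that are necessary as well as sufficient. We know of no earlier result that ties the size of a sieve to the tail of the shocks. Tails are known to govern other features of large choice sets, such as markups (Gabaix et al. 2016).

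Our tools come from elsewhere. The upper bounds adapt the interpolation method of Barvinok (2016), which combines a zero-free complex region with a change of variable and a truncated Taylor series. The degree lower bounds use the symmetrization argument of Nisan and Szegedy (1994). The extension to all linear sieves is the pattern matrix method of Sherstov (2011). The scale used in the probit case is the freezing temperature in Derrida (1981).

Section 2 sets out the models. Section 3 treats general shocks and Section 4 treats independent ones. Section 5 turns to other linear sieves, Section 6 to the bus fleet, and Section 7 concludes. All proofs are in Appendix A.

## 2 The dynamic decision problem

In each period an agent observes a state $s=(z,x)$ and a shock vector $\varepsilon\in\mathbb R^A$, and chooses $a\in\{1,\dots,A\}$. The component $x\in[-1,1]^J$ is the one to be handled by the sieve. The component $z$ lies in an arbitrary measurable space and may be absent. Flow utility is
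$$u_0(z,a)+h(s,a)+\varepsilon_a,$$
and the discount factor is $\beta\in(0,1)$. Write $P_af(s)=\mathbb E[f(s')\mid s,a]$, and let $G(v)=\mathbb E\max_a(v_a+\varepsilon_a)$ be the social surplus function. The integrated value function solves
$$V(s)=G\Big(\big(u_0(z,a)+h(s,a)+\beta P_aV(s)\big)_{a\le A}\Big).\tag{2.1}$$

Let $\mathcal P_n$ be the polynomials in $x$ of total degree at most $n$. Let $\Theta_n$ be the bounded measurable functions $f(z,x)$ with $f(z,\cdot)\in\mathcal P_n$ for every $z$.

### 2.1 Assumptions

**Assumption A.1.** The vector $\varepsilon$ is integrable, has law $\mu$, and is drawn afresh each period, independently of everything else. Its coordinates may be dependent.

**Assumption A.2.** $P_a\Theta_n\subseteq\Theta_n$ for all $a$ and all $n\ge0$.

**Assumption A.3.** $h(\cdot,a)\in\Theta_1$ and $|h|\le(1-\beta)K$, where $K>0$.

**Assumption A.4.** The problem with $h=0$ has a finite measurable value function $V_0(z)$ that solves its Bellman equation.

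Assumption A.1 is the usual conditional independence restriction. Assumption A.2 is the defining property of a polynomial process (Cuchiero, Keller-Ressel, and Teichmann 2012). Its case $n=0$ says that the law of $z'$ does not depend on $x$. It requires no transition density and no mixing. Assumption A.3 makes $K$ a bound on what is at stake in $x$. Assumption A.4 holds whenever $u_0$ is bounded and measurable.

By the contraction mapping theorem, Eq. (2.1) has a unique solution at bounded distance from $V_0$. This is the value function $V$, and $|V-V_0|\le K$.

**Example 2.1.** *Assumption A.2 holds if $x'=Bx+b\in[-1,1]^J$, where the law of $(z',B,b)$ depends only on $(z,a)$. It also holds if there is no $z$ and the coordinates $x'_j\in\{-1,1\}$ are conditionally independent with means affine in $x$, as in a controlled linear contagion on any network.*

## 3 Approximation with general shocks

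Fix $\beta$ and $K$. From now on, a *model* is one that satisfies Assumptions A.1–A.4.

### 3.1 Definitions

**Definition 3.1 (Worst-case error and required degree).** *Let*
$$\mathcal E_n(\mu)=\sup\ \inf_{\theta\in\mathcal P_n}\ \sup_{x}|V(z,x)-\theta(x)|,$$
*where the outer supremum is over all $J$, all models with shock law $\mu$, and all $z$. Let $n^*(\mu,\eta)$ be the least $n$ with $\mathcal E_n(\mu)\le\eta$.*

The constant $V_0(z)$ shows that $\mathcal E_n(\mu)\le K$. When $z$ takes finitely many values, $\mathcal E_n(\mu)$ bounds the sieve error in Assumption A.4 of ABBJ. Their Lemma 3.1 then shows that exact sup-norm SVFI on $\Theta_n$, with $k$ Bellman iterations, has error at most $\mathcal E_n(\mu)(1+\beta^k)/(1-\beta^k)$. Lower bounds on $\mathcal E_n$ apply to every method that returns a polynomial of degree $n$.

**Definition 3.2 (Contenders).** *For $v\in\mathbb R^A$, the gap of alternative $a$ is*
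$$d_a(v)=\max_{a'}(v_{a'}+\varepsilon_{a'})-(v_a+\varepsilon_a).$$
*The alternative is a $c$-contender if $d_a(v)\le c$, and $N(v,c)$ is the number of $c$-contenders. For $\delta\in(0,1)$, $R_\mu(c,\delta)$ is the least integer $R$ with $\sup_v\Pr(N(v,c)>R)\le\delta$.*

Thus $1\le R_\mu\le A$. The next definition compares arbitrary shocks with a logit whose base choice probabilities may be random.

**Definition 3.3 (Logit proxy).** *A logit proxy for $\mu$, with scale $\sigma>0$ and discrepancy $\Delta\geq 0$, is a jointly measurable assignment of a random probability vector $q(v)$ to each $v\in\mathbb R^A$ such that*
$$H_v(y)=\mathbb E\,\sigma\log\sum_aq_a(v)e^{y_a/\sigma}$$
*satisfies $|G(v+y)-G(v)-H_v(y)|\le\Delta$ for all $v$ and all $y\in[-K,K]^A$.*

### 3.2 Properties of the approximation

The results on polynomials rest on one pair of bounds. Write $\kappa(t)=\log\coth(t/2)$, and note that $\kappa(t)\ge2e^{-t}$.

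**Lemma 3.1.**

1. *Suppose that $\mu$ has a logit proxy with scale $\sigma$ and discrepancy $\Delta$. For all $n\ge0$ and $K'\in(0,K]$,*
$$\mathcal E_n(\mu)\le K-K'+\frac{\Delta}{1-\beta}+\frac{\pi\sigma}{2\sinh\big((n+1)\kappa(K'/\sigma)\big)}.\tag{3.1}$$
*In particular,*
$$\mathcal E_n(\mu)\le\big(K-\sigma\log(n+1)\big)_++\frac{\Delta}{1-\beta}+\sigma.\tag{3.2}$$

2. *Let $\xi_1,\dots,\xi_A$ be i.i.d. signs, independent of $\varepsilon$, with $\Pr(\xi_a=1)=p$. Put $\phi_v(p)=\mathbb E\max_a(K\xi_a-d_a(v))$. Then $\phi_v$ is within $\mathcal E_n(\mu)$ of a polynomial of degree at most $n$, uniformly on $[0,1]$, and*
$$\mathcal E_n(\mu)\ge\tfrac12\big(\phi_v(p)+K\big)-2Kn^2p.\tag{3.3}$$

The two parts have simple interpretations. If many alternatives are contenders, improving a small fraction of them captures much of the gain from improving all of them, and a polynomial of low degree cannot rise that steeply. If few are, the maximum can be smoothed at little cost. The resulting smoothness survives infinitely many Bellman steps because a positive combination of complex numbers in a convex sector stays in that sector.

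**Theorem 3.1.**

1. *For every $\mu$ and every $\eta\in(0,K/8)$,*
$$\sqrt{\frac{\eta}{2K}\,R_\mu\Big(K,\frac{8\eta}{K}\Big)}\ \le\ n^*(\mu,\eta)\ \le\ \left[3R_\mu\Big(2K,\frac{(1-\beta)\eta}{6K}\Big)\right]^{3K/((1-\beta)\eta)}.$$

2. *For any family of shock laws, with any numbers of alternatives, the following are equivalent:*

   *(a) $\sup_\mu\mathcal E_n(\mu)\to0$ as $n\to\infty$;*

   *(b) for some $c>0$, $\sup_\mu R_\mu(c,\delta)<\infty$ for all $\delta\in(0,1)$;*

   *(c) $\sup_\mu R_\mu(c,\delta)<\infty$ for all $c>0$ and $\delta\in(0,1)$.*

Condition (b) concerns a one-period choice. It involves neither the transitions, nor $\beta$, nor $K$. It holds for all shocks when $A$ is bounded. It fails when $A\to\infty$ and $\max_a\varepsilon_a-\min_a\varepsilon_a$ is bounded in probability. This happens with a fixed random-coefficient distribution on bounded characteristics and no idiosyncratic term, the setting of Berry and Pakes (2007).

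## 4 Approximation with independent shocks

Let $F^A$ be the law of $A$ independent draws from an integrable distribution $F$, and let $\bar F(t)=\Pr(\varepsilon_1>t)$.

### 4.1 A dichotomy

**Condition T.** There is $\rho<\infty$ such that $\bar F(t-1)\le\rho\,\bar F(t)$ for all $t\in\mathbb R$.

The type-I extreme value, logistic, exponential, lognormal, and integrable Student distributions satisfy Condition T. The normal distribution does not, nor does any distribution that is bounded above.

**Theorem 4.1.**

1. *If Condition T holds, then $\lim_{n\to\infty}\sup_A\mathcal E_n(F^A)=0$.*
2. *If Condition T fails, then $\lim_{A\to\infty}\mathcal E_n(F^A)=K$ for every $n$.*

There is no intermediate case, and smoothness of the density plays no role. Geometrically distributed shocks, which have atoms, fall under the first part. Normal shocks fall under the second.

### 4.2 Logit and probit

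**Theorem 4.2.** *Let $F$ be the standard type-I extreme value distribution, and put $\lambda=(n+1)\kappa(K)$. For every $n\ge0$,*
$$\frac{e^{-\lambda}}{e\,(1+\lambda)}\ \le\ \sup_A\mathcal E_n(F^A)\ \le\ \frac{\pi}{2\sinh\lambda}.$$
*Consequently, $\sup_An^*(F^A,\eta)\sim\log(1/\eta)/\kappa(K)$ as $\eta\to0$.*

Here $e^{-\lambda}=\tanh(K/2)^{n+1}$. Since $1/\kappa(K)\sim e^K/2$ for large $K$, the required degree is exponential in the stakes even under logit shocks.

**Theorem 4.3.** *Let $F$ be standard normal, and put $b=\sqrt{2\log A}$. If $A\to\infty$ and $\log(n+1)/b\to\tau\in[0,\infty)$, then*
$$\mathcal E_n(F^A)\to(K-\tau)_+.$$
*Consequently, $\log n^*(F^A,\eta)\sim(K-\eta)\sqrt{2\log A}$ for every $\eta\in(0,K)$.*

Given $K$, neither rate depends on $\beta$. The lower bounds come from models in which only one decision matters. The upper bounds show that an infinite sequence of decisions has the same rate.

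## 5 Other linear sieves

One might hope to escape the negative results by changing the basis. Let $D(\mu,\eta,J)$ be the least dimension of a linear space of functions on $[-1,1]^J$ that contains a uniform $\eta$-approximation to $V(z,\cdot)$ for every $z$ and every model with shock law $\mu$ and $J$ state variables. For i.i.d. shocks, define $\bar D(F,\eta,J)$ in the same way, but require the space to serve the laws $F^A$ for all $A\le J$.

**Theorem 5.1.** *Let $\eta\in(0,K)$.*

1. *For each $\mu$ there is $c>0$, not depending on $J$, such that for all large $J$,*
$$c\,J^{\,n^*(\mu,\eta)}\le D(\mu,\eta,J)\le(J+1)^{n^*(\mu,\eta)}.$$

2. *For each $F$,*
$$\lim_{J\to\infty}\frac{\log\bar D(F,\eta,J)}{\log J}=\sup_An^*(F^A,\eta).$$
*The limit is finite if and only if Condition T holds.*

Polynomials therefore attain the best possible exponent of $J$. With probit shocks, no system of splines, wavelets, or other fixed basis functions of polynomial size improves on the worst-case error of a constant by a fixed amount. The theorem does not restrict bases that are adapted to the particular model being solved.

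## 6 The bus fleet

We now specialize to the example of ABBJ. Bus $j$ has mileage $m_j$. Action $a\in\{1,\dots,J\}$ resets $m_a$ to zero, and action $0$ does nothing. Each mileage then rises by an i.i.d. increment $\zeta_j\ge0$ with finite mean. Flow utility is
$$\alpha\sum_{j\ne a}m_j+RC\cdot1\{a\ne0\}+\varepsilon_a,\qquad\alpha<0,$$
and the $J+1$ shocks are i.i.d. with law $F$. Let $e_n(J)$ be the least uniform error with which a polynomial of degree $n$ approximates the value function on $[0,L]^J$.

**Theorem 6.1.** *Hold $\alpha$, $RC$, $\beta$, $L$, and the law of the increments fixed. Let $F$ be integrable and unbounded above.*

1. *If Condition T holds, then $\sup_Je_n(J)\to0$ as $n\to\infty$.*
2. *If Condition T fails, then $\limsup_{J\to\infty}e_n(J)\ge|\alpha|L/(2(1-\beta))$ for every $n\ge1$.*

The proof shows that, once a linear function is removed, the fleet is a model in the sense of Section 2 with $K=|\alpha|L/(2(1-\beta)^2)$.

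ABBJ divide $\alpha$ by $J$. Under that normalization $K=O(1/J)$, so even a linear sieve has error $O(1/J)$, whatever the shocks. The shock distribution becomes decisive when the cost of running a bus does not vanish as the fleet grows.

## 7 Conclusion

In the class studied here, the distribution of the utility shocks determines whether a linear sieve of polynomial size can approximate value functions uniformly. The relevant feature is the number of alternatives that nearly win. Logit shocks keep this number tight however large the choice set is, and probit shocks do not.

These are worst-case results about approximating power. They do not establish convergence of the least-squares iteration used by ABBJ, and the lower bounds do not extend to average errors or nonlinear sieves. The upper bounds are informative at low degrees only when $K$ is moderate. Theorem 4.2 shows that substantially better guarantees must use more about the model than Assumptions A.1–A.4.

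## Appendix A Technical appendix

Throughout, $\|\cdot\|$ is the sup-norm. We use two classical facts.

- *Markov's inequality:* a polynomial of degree $n$ that is bounded by $M$ on $[0,1]$ has derivative bounded by $2n^2M$ there.
- *Bernstein's theorem:* the Bernstein polynomials of a continuous function on a cube converge to it uniformly.

**Proof of Lemma 3.1, part 1.** Fix a model. Let $v(z)=(u_0(z,a)+\beta P_aV_0(z))_a$ and $U=V-V_0$. Then
$$U(s)=G(v(z)+y(s))-G(v(z)),\qquad y_a(s)=h(s,a)+\beta P_aU(s)\in[-K,K].$$

*Step 1: passing to the proxy.* Define $f_0=0$ and
$$f_{k+1}(\tau,s)=H_{v(z)}\Big(\big(\tau h(s,a)+\beta P_af_k(\tau,s)\big)_a\Big).$$
On real arguments, $H_v$ is 1-Lipschitz in the maximum norm and $H_v(0)=0$. For $\tau_0=K'/K$, it follows that
$$\|U-f_{k+1}(\tau_0,\cdot)\|\le\Delta+(1-\beta)(K-K')+\beta\|U-f_k(\tau_0,\cdot)\|.$$
Therefore
$$\|U-f_k(\tau_0,\cdot)\|\le K-K'+\frac{\Delta}{1-\beta}+\beta^kK.\tag{A.1}$$

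*Step 2: complex $\tau$.* Let $y\in\mathbb C^A$ satisfy $\|\operatorname{Im}y\|\le t<\pi\sigma/2$. Each $e^{y_a/\sigma}$ lies in the convex sector $|\arg|\le t/\sigma$, and so does $\sum_aq_ae^{y_a/\sigma}$. The modulus of this sum lies between $\cos(t/\sigma)e^{-\|\operatorname{Re}y\|/\sigma}$ and $e^{\|\operatorname{Re}y\|/\sigma}$.

Using the principal logarithm, $H_v$ is thus holomorphic on the tube $\|\operatorname{Im}y\|<\pi\sigma/2$. It is bounded on compact subsets uniformly in $v$, and
$$|\operatorname{Im}H_v(y)|\le\|\operatorname{Im}y\|.$$

Let $\Omega=\{\tau:|\operatorname{Im}\tau|<\pi\sigma/(2K)\}$. We claim that $f_k(\cdot,s)$ is holomorphic on $\Omega$, bounded on compact subsets uniformly in $s$, and satisfies
$$|\operatorname{Im}f_k(\tau,s)|\le K|\operatorname{Im}\tau|.\tag{A.2}$$
If this holds for $k$, the arguments of $H_{v(z)}$ in the definition of $f_{k+1}$ have imaginary parts at most $((1-\beta)K+\beta K)|\operatorname{Im}\tau|$ in absolute value. Integration against $P_a$ preserves holomorphy by the theorems of Fubini and Morera. The claim follows by induction.

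*Step 3: degrees.* We claim that $f_k(0,\cdot)=0$ and that the coefficient of $\tau^j$ in $f_k$ belongs to $\Theta_j$. Suppose this holds for $k$. By Cauchy's formula, taking a coefficient commutes with $P_a$. Assumptions A.2 and A.3 then give the same two properties for $\tau h+\beta P_af_k$.

The Taylor series of $H_{v(z)}$ at zero has no constant term, and its coefficients belong to $\Theta_0$. Since $\Theta_i\Theta_j\subseteq\Theta_{i+j}$, composing the two series proves the claim for $k+1$.

*Step 4: truncation.* The map
$$\tau(w)=\frac\sigma K\log\frac{1+w}{1-w}$$
sends the unit disc onto $\Omega$ and fixes zero. Write $\kappa=\kappa(K'/\sigma)$ and $r=e^{-\kappa}=\tanh(K'/(2\sigma))$, so that $\tau(r)=\tau_0$. Expand
$$g(w,s)=f_k(\tau(w),s)=\sum_{j\ge1}c_j(s)w^j.$$
By Step 3, each $c_j$ is real and belongs to $\Theta_j$. By Eq. (A.2), $|\operatorname{Im}g|\le\pi\sigma/2$. With $M=n+1$, set
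$$\theta=\sum_{j=1}^n\frac{\sinh((M-j)\kappa)}{\sinh(M\kappa)}\,c_j\ \in\Theta_n.$$
Checking the cases $j<M$ and $j\ge M$ separately gives
$$g(r,s)-\theta(s)=\frac1{2\sinh(M\kappa)}\sum_{j\ge1}\big(r^{|j-M|}-r^{j+M}\big)c_j(s).$$

We bound this sum by a kernel argument of a classical kind (see Achieser 1956). The Poisson kernel $\Pi_r(\vartheta)=\sum_{l\in\mathbb Z}r^{|l|}e^{il\vartheta}$ is positive and has mean one. For $\varrho<1$,
$$\sum_{j\ge1}\big(r^{|j-M|}-r^{j+M}\big)c_j\varrho^j=\frac1{2\pi}\int_0^{2\pi}2\operatorname{Im}g(\varrho e^{i\vartheta},s)\,\sin(M\vartheta)\,\Pi_r(\vartheta)\,d\vartheta.$$
The right side is at most $\pi\sigma$ in absolute value. Letting $\varrho\uparrow1$ yields
$$\|f_k(\tau_0,\cdot)-\theta\|\le\frac{\pi\sigma}{2\sinh(M\kappa)}.$$
Combine this with Eq. (A.1) and let $k\to\infty$ to obtain Eq. (3.1).

Eq. (3.2) is trivial for $n=0$. For $n\ge1$, take $K'=\min\{K,\sigma\log(n+1)\}$. Then $(n+1)\kappa(K'/\sigma)\ge2$, and $\pi/(2\sinh2)<1$. □

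**Proof of Lemma 3.1, part 2.** Take $J=A$ and $z\in\{0,1\}$, and define a model as follows.

- At $z=0$, let $u_0=v_a$ and $h=(1-\beta)Kx_a$. Action $a$ leads to the state $(1,(x_a,\dots,x_a))$.
- At $z=1$, let $u_0=0$ and $h=(1-\beta)Kx_1$. The state never changes.

The assumptions hold, and $U(1,x)=Kx_1$. Hence
$$U(0,x)=G(v+Kx)-G(v)=\mathbb E\max_a(Kx_a-d_a(v)).$$

Choose $\theta\in\mathcal P_n$ within $\mathcal E_n$ of $U(0,\cdot)$. Then $\bar\theta(p)=\mathbb E\theta(\xi)$ is a polynomial of degree at most $n$ within $\mathcal E_n$ of $\phi_v(p)$. Since $|\phi_v|\le K$ and $\mathcal E_n\le K$, we have $|\bar\theta|\le2K$ on $[0,1]$. Markov's inequality gives
$$\phi_v(p)-\phi_v(0)\le2\mathcal E_n+4Kn^2p.$$
Finally, $\phi_v(0)=-K$. □

**Lemma A.1.** *For $c>0$ and $\delta<1/4$, $R_\mu(2c,4\delta)\le\lceil4R_\mu(c,\delta)^2/\delta^2\rceil$.*

*Proof.* Put $R=R_\mu(c,\delta)$, $R'=\lceil4R^2/\delta^2\rceil$, and $p=\delta/R$. Fix $v$. Let the random set $B$ contain each alternative independently with probability $p$, independently of $\varepsilon$. Consider four events, where contenders are defined at $v$.

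1. $N(v,c)>R$.
2. $N(v,c)\le R$, and $B$ contains a $c$-contender.
3. $N(v,2c)>R'$, and $B$ contains at most $R$ of the $2c$-contenders.
4. $N(v+c1_B,c)>R$.

Each has probability at most $\delta$. For the first and fourth this is the definition of $R$, and for the second it is a union bound. For the third, the relevant count is conditionally binomial with mean $\nu\ge4R/\delta\ge2R$, so Chebyshev's inequality gives the bound $4/\nu\le\delta$.

Suppose that $N(v,2c)>R'$ and that none of the first three events occurs. Adding $c$ to the alternatives in $B$ leaves the maximum unchanged, and it brings more than $R$ of them within $c$ of the maximum. So the fourth event occurs. Therefore $\Pr(N(v,2c)>R')\le4\delta$. □

**Proof of Theorem 3.1.** *Lower bound.* Let $\delta=8\eta/K$ and $R=R_\mu(K,\delta)$. By minimality of $R$, some $v$ has $\Pr(N(v,K)\ge R)>\delta$. The quantity $\max_a(K\xi_a-d_a)$ is always at least $-K$. It is nonnegative if some $K$-contender has $\xi_a=1$. Hence
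$$\phi_v(1/R)+K\ge K\delta\big(1-(1-1/R)^R\big)\ge4\eta.$$
If $\mathcal E_n\le\eta$, then Eq. (3.3) gives $\eta\ge2\eta-2Kn^2/R$, as required.

*Upper bound.* Let
$$\delta=\frac{(1-\beta)\eta}{6K},\qquad R=R_\mu(2K,\delta),\qquad\sigma=\frac{(1-\beta)\eta}{3\log(3R)}.$$
Let $C$ be the set of $2K$-contenders at $v$, and take $q_a\propto1\{a\in C\}e^{-d_a/\sigma}$.

For $y\in[-K,K]^A$, we have $G(v+y)-G(v)=\mathbb E\max_a(y_a-d_a)$, and the maximum is attained in $C$. Moreover,
$$\sigma\log\sum_aq_ae^{y_a/\sigma}=\sigma\log\sum_{a\in C}e^{(y_a-d_a)/\sigma}-\sigma\log\sum_{a\in C}e^{-d_a/\sigma}.$$
The first logarithmic term on the right exceeds $\max_a(y_a-d_a)$ by an amount in $[0,\sigma\log|C|]$. The second lies in that same interval. So the left side differs from the maximum by at most $\sigma\log|C|$. It also differs by at most $2K$, because both lie in $[-K,K]$.

We thus have a proxy with $\Delta=\sigma\log R+2K\delta\le2(1-\beta)\eta/3$. Since $\sigma\le\eta/3$, Eq. (3.2) gives $\mathcal E_n\le\eta$ for $n=\lfloor e^{K/\sigma}\rfloor$. This is the stated bound.

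*Part 2.* The lower bound shows that (a) implies (b) with $c=K$. Lemma A.1 and monotonicity in $c$ show that (b) implies (c). The upper bound shows that (c) implies (a). □

In the next proofs, for $A\ge2$, let $t_a=\max_{a'\ne a}(v_{a'}+\varepsilon_{a'})-v_a$. Then $d_a=(t_a-\varepsilon_a)_+$. With i.i.d. shocks, $t_a$ is independent of $\varepsilon_a$. The events $\{\varepsilon_a>t_a\}$ are disjoint, so
$$\sum_a\mathbb E\bar F(t_a)\le1.\tag{A.3}$$

**Proof of Theorem 4.1.** *Part 1.* Iterating Condition T gives $\Pr(\varepsilon_1\ge t-c)\le\rho^{c+1}\bar F(t)$ for all $t$. By Eq. (A.3), $\mathbb EN(v,c)\le\rho^{c+1}$ for all $A$ and $v$. Condition (c) of Theorem 3.1 follows.

*Part 2.* Fix $\gamma>0$ and $p\in(0,1)$. For each $\ell\in\mathbb N$ there is $t_\ell$ with
$$\bar F(t_\ell)>\ell^2\,\bar F(t_\ell+\gamma).$$
Otherwise, $\lceil1/\gamma\rceil$ applications of the reverse inequality would give Condition T. Put $A_\ell=\lceil\ell/\bar F(t_\ell)\rceil$ and define
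$$\mathcal B_\ell=\Big\{\max_{a\le A_\ell}\varepsilon_a\le t_\ell+\gamma\Big\}\cap\big\{\xi_a=1\text{ and }\varepsilon_a>t_\ell\text{ for some }a\le A_\ell\big\}.$$
Then
$$\Pr(\mathcal B_\ell)\ge1-\frac{\ell+1}{\ell^2}-e^{-p\ell}\to1.$$

For any $A\ge A_\ell$, set $v_a=0$ for $a\le A_\ell$ and let the other coordinates tend to $-\infty$. In the limit, $\max_a(K\xi_a-d_a)\ge K-\gamma$ on $\mathcal B_\ell$. Since this variable is bounded by $K$ in absolute value, Eq. (3.3) and dominated convergence give
$$\mathcal E_n(F^A)\ge(K-\gamma/2)\Pr(\mathcal B_\ell)-2Kn^2p\qquad\text{for all }A\ge A_\ell.$$
Let $A\to\infty$, then $\ell\to\infty$, and then $\gamma,p\to0$. Since $\mathcal E_n\le K$, the result follows. □

**Proof of Theorem 4.2.** The weights $q_a\propto e^{v_a}$ form a proxy with $\sigma=1$ and $\Delta=0$. Eq. (3.1) with $K'=K$ is the upper bound.

For the lower bound, take $v=0$. Then $\phi_0(p)=\mathbb E\log\big(A^{-1}\sum_ae^{K\xi_a}\big)$ is the $A$-th Bernstein polynomial of
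$$\phi(p)=\log\big(pe^K+(1-p)e^{-K}\big).$$
By Lemma 3.1, $\sup_A\mathcal E_n(F^A)$ is therefore at least the distance from $\phi$ to the polynomials of degree $n$.

Put $\kappa=\kappa(K)$, $r=e^{-\kappa}=\tanh(K/2)$, and $2p-1=-\cos\vartheta$. Then
$$\phi=\log\frac{|1-re^{i\vartheta}|^2}{1-r^2}=-\log(1-r^2)-2\sum_{j\ge1}\frac{r^j}{j}\cos j\vartheta.$$
Let $l=\lfloor1/\kappa\rfloor+1$ and $M=n+l$, and define
$$\Psi(\vartheta)=\sum_{|j|<l}\Big(1-\frac{|j|}l\Big)\cos((M+j)\vartheta).$$
This is $\cos M\vartheta$ times a Fejér kernel, so $|\Psi|$ has mean at most one. All of its frequencies exceed $n$, so it is orthogonal to every polynomial of degree $n$ in $p$. The distance is thus at least the mean of $-\phi\Psi$, which equals
$$\sum_{|j|<l}\Big(1-\frac{|j|}l\Big)\frac{r^{M+j}}{M+j}\ \ge\ \frac{l\,r^M}{M}\ \ge\ \frac{e^{-\lambda-1}}{1+\lambda}.$$
The first inequality uses convexity of $j\mapsto r^j/j$. The second uses $(l-1)\kappa\le1$ and $M/l\le1+(n+1)/l\le1+\lambda$. Inverting the two bounds gives the statement about $n^*$. □

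**Proof of Theorem 4.3.** *Upper bound.* Take $\sigma=1/b$ and $q_a\propto e^{-bd_a}$. Let $S(v)=\sigma\log\sum_ae^{(v_a+\varepsilon_a)/\sigma}$. Then $H_v(y)=\mathbb ES(v+y)-\mathbb ES(v)$, and Jensen's inequality gives
$$0\le\mathbb ES(v)-G(v)\le\sigma\log\mathbb E\sum_ae^{-bd_a(v)}.$$

For fixed $t$,
$$\mathbb Ee^{-b(t-\varepsilon_1)_+}=\bar F(t)+e^{b^2/2-bt}\,\bar F(b-t).$$
We bound this in three ranges.

- If $t<0$, the whole expression is at most $1\le2\bar F(t)$.
- If $t>b$, the second term is at most $e^{-b^2/2}=1/A$.
- If $0\le t\le b$, the second term is at most $\tfrac12e^{-t^2/2}\le2(1+b)\bar F(t)$. This uses the standard bounds $e^{-u^2/2}/(\sqrt{2\pi}(1+u))\le\bar F(u)\le\tfrac12e^{-u^2/2}$ for $u\ge0$.

In every case the expression is at most $(2b+3)\bar F(t)+1/A$. By Eq. (A.3), $\mathbb E\sum_ae^{-bd_a}\le2b+4$ for every $v$. So we may take $\Delta=\log(2b+4)/b$, and Eq. (3.2) gives
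$$\mathcal E_n(F^A)\le\Big(K-\frac{\log(n+1)}b\Big)_++\frac{\log(2b+4)}{(1-\beta)b}+\frac1b\ \to\ (K-\tau)_+.$$

*Lower bound.* Suppose $\tau<K$. Take $\tau'\in(\tau,K)$, $v=0$, and $p=e^{-2\tau'b}$, so that $n^2p\to0$. The number of alternatives with $\xi_a=1$ is $pA(1+o_p(1))$, and $pA\to\infty$.

The maximum of $m$ independent standard normals is $\sqrt{2\log m}+o_p(1)$ as $m\to\infty$. The largest shock among these alternatives is therefore
$$\sqrt{b^2-4\tau'b}+o_p(1)=b-2\tau'+o_p(1),$$
while the largest shock overall is $b+o_p(1)$. Hence $\liminf\phi_0(p)\ge K-2\tau'$, and Eq. (3.3) gives $\liminf\mathcal E_n\ge K-\tau'$. Now let $\tau'\downarrow\tau$.

The statement about $n^*$ follows by taking $\tau$ on either side of $K-\eta$. □

**Proof of Theorem 5.1.** Write $n=n^*(\mu,\eta)$. This is finite by Theorem 3.1. It is at least one because $Kx_1$ occurs as a function $U(z,\cdot)$ in the proof of Lemma 3.1. The upper bound in part 1 holds because $\dim\mathcal P_n\le(J+1)^n$.

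For the lower bound, choose a model with some number $J_0$ of state variables, and a point $z_0$, such that $g=V(z_0,\cdot)$ is at distance greater than $\eta$ from $\mathcal P_{n-1}$. By Theorem 3.1, $g$ is a uniform limit of polynomials, so it is continuous.

*Step 1: affine substitutions.* Let $J\ge J_0$ and let $T:[-1,1]^J\to[-1,1]^{J_0}$ be affine. Pad the state of the model with coordinates that are irrelevant and are reset to zero each period. Add a point $z_*$ such that $(z_*,x)$ has the payoffs and transitions of $(z_0,Tx)$. The assumptions continue to hold, and $V(z_*,x)=g(Tx)$. So the linear space must approximate every such function $g\circ T$.

*Step 2: a function of signs.* Let $M=mJ_0$. Define $f$ on $\{-1,1\}^M$ by applying $g$ to the averages of $J_0$ groups of $m$ coordinates each.

Suppose a polynomial of degree less than $n$ is within $\eta$ of $f$. Draw the signs independently, with mean $x_i$ in group $i$, and take expectations. The result is a member of $\mathcal P_{n-1}$ within $\eta$ of the $m$-th Bernstein polynomial of $g$. For large $m$ this contradicts the choice of $g$.

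Fix such an $m$. By duality, there is a function $\psi$ on $\{-1,1\}^M$ such that, under the uniform distribution,
$$\mathbb E|\psi|=1,\qquad\mathbb E\psi f=\eta'>\eta,\qquad\hat\psi(S)=0\ \text{ for }|S|<n.$$
Here $\hat\psi(S)=\mathbb E[\psi(y)\prod_{i\in S}y_i]$, so $|\hat\psi(S)|\le1$.

*Step 3: counting dimensions.* Let $J\ge M$ and $l=\lfloor J/M\rfloor$. Label $Ml$ of the coordinates $x_{i,j}$, with $i\le M$ and $j\le l$. For $\iota\in\{1,\dots,l\}^M$ and $w\in\{-1,1\}^M$, define on $\{-1,1\}^J$
$$f_{\iota,w}(x)=f(w_1x_{1,\iota_1},\dots,w_Mx_{M,\iota_M}),$$
and define $\psi_{\iota,w}$ in the same way.

By Step 1, a space of dimension $D$ that serves the class contains, for each $(\iota,w)$, a function $\theta$ within $\eta$ of $f_{\iota,w}$. In $L^2(\{-1,1\}^J)$, this function has norm at most $\|f\|+\eta$, and $\langle\psi_{\iota,w},\theta\rangle\ge\eta'-\eta$. Let $\{\chi_k\}$ be an orthonormal basis for the restriction of the space to $\{-1,1\}^J$. It has at most $D$ elements. The Cauchy–Schwarz inequality gives
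$$\sum_k\langle\psi_{\iota,w},\chi_k\rangle^2\ge\Big(\frac{\eta'-\eta}{\|f\|+\eta}\Big)^2.\tag{A.4}$$

Write $S_\iota=\{(i,\iota_i):i\in S\}$. For any unit vector $\chi$,
$$\langle\psi_{\iota,w},\chi\rangle=\sum_S\hat\psi(S)\,\hat\chi(S_\iota)\prod_{i\in S}w_i.$$
Averaging over uniform $w$ and $\iota$,
$$\mathbb E_{\iota,w}\langle\psi_{\iota,w},\chi\rangle^2=\sum_{|S|\ge n}\hat\psi(S)^2\,\mathbb E_\iota\hat\chi(S_\iota)^2\le l^{-n}.$$
The inequality follows from Parseval's identity, because $S_\iota$ determines $S$ and takes each of its values with probability $l^{-|S|}$. Averaging Eq. (A.4) now gives
$$D\ge\Big(\frac{\eta'-\eta}{\|f\|+\eta}\Big)^2\lfloor J/M\rfloor^n,$$
which proves part 1.

For part 2, we have $\bar D(F,\eta,J)\ge D(F^A,\eta,J)$ for each fixed $A$ and all $J\ge A$. We also have $\bar D(F,\eta,J)\le(J+1)^{\sup_An^*(F^A,\eta)}$. Part 1 then gives the limit, and Theorem 4.1 determines when it is finite. □

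**Proof of Theorem 6.1.** Extend the problem to $m\in\mathbb R^J$. Its Bellman operator is a contraction in the sup-norm weighted by $1+\epsilon\sum_j|m_j|$ for small $\epsilon>0$. Put $\bar\alpha=|\alpha|/(1-\beta)$ and $m_0=0$.

Substitution in the Bellman equation shows that $V(m)+\bar\alpha\sum_jm_j$ equals, up to a constant, the value function $W$ of the problem with the same transitions and flow utility
$$\bar\alpha m_a+RC\cdot1\{a\ne0\}.$$
For $n\ge1$, the functions $V$ and $W$ have the same approximation error. Value iteration from zero shows that $W$ is nondecreasing and is Lipschitz in the maximum norm with constant $\bar\alpha/(1-\beta)$.

*Part 1.* Write $m=z+Lx/2$. Let $z$ follow the law of motion of mileage. Let $x_j$ stay fixed until bus $j$ is replaced, when it is reset to zero. Put
$$u_0=\bar\alpha z_a+RC\cdot1\{a\ne0\},\qquad h=\bar\alpha Lx_a/2,\qquad z_0=x_0=0.$$
This is a model with $K=\bar\alpha L/(2(1-\beta))$, reference value $V_0(z)=W(z)$, and value function $W(z+Lx/2)$. Evaluating at $z=(L/2,\dots,L/2)$ gives $e_n(J)\le\mathcal E_n(F^{J+1})$. Now apply Theorem 4.1.

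*Part 2.* For $m\ge0$, every action leads to a state at least as large as $\zeta$, with equality when $m=0$. By monotonicity,
$$W(m)-W(0)\ge\mathbb E\Big[\max\big\{\varepsilon_0,\,RC+\max_j(\bar\alpha m_j+\varepsilon_j)\big\}-\max\big\{\varepsilon_0,\,RC+\max_j\varepsilon_j\big\}\Big].$$
The expression in brackets is nonnegative.

Take $\gamma$, $p$, $t_\ell$, $A_\ell$, and $\mathcal B_\ell$ as in the proof of Theorem 4.1. Set $J=A_\ell$ and $m_j=L(1+\xi_j)/2$. Because $F$ is unbounded above and $\bar F(t_\ell+\gamma)<\ell^{-2}$, we have $t_\ell\to\infty$.

The event $\mathcal B_\ell\cap\{\varepsilon_0\le RC+t_\ell\}$ therefore has probability tending to one. On it, the expression in brackets is at least $\bar\alpha L-\gamma$. Hence $\mathbb EW(m)-W(0)\ge\bar\alpha L-\gamma-o(1)$.

On $[0,L]^J$, the function $W$ is within $K$ of a constant. The averaging argument and Markov's inequality in the proof of Lemma 3.1, part 2, thus give
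$$e_n(A_\ell)\ge\tfrac12(\bar\alpha L-\gamma)-2Kn^2p-o(1).$$
Let $\ell\to\infty$, and then let $\gamma,p\to0$. □
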